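\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\join}{join}
\DeclareMathOperator{\red}{red}

\title{A Universal Construction for Unique Sink Orientations\\ in Constant Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borzechowski, Doolittle and Weber proved that every Unique Sink Orientation (USO) of a cube can be built from USOs of lower dimension by generalized rewriting rules. They asked whether such rules can enumerate all USOs efficiently. We strengthen their universality theorem and answer this question. Our deterministic algorithm combines their rules with flips of single edges, and generates every $n$-dimensional USO exactly once. On a word RAM with $\Theta(n)$-bit words, with the current USO kept in a table that is updated in place, it spends constant amortized time per USO and uses $O(n2^n)$ words of memory. Consecutive USOs differ in $1+o(1)$ edges on average. The analysis rests on a structural theorem: for fixed $\varepsilon\in(0,1)$ and large $n$, all but a doubly exponentially small fraction of the USOs have at least $2^{(1-\varepsilon)n}$ flippable edges. In particular, Keller's conjecture holds for almost all $4\Z^n$-periodic tilings by integer translates of $[0,2]^n$. Our bounds are asymptotic, and we give no explicit constants.
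\end{abstract}

\section{Introduction}

An orientation of the $n$-dimensional hypercube graph is a Unique Sink Orientation (USO) if each face has exactly one sink. Szab\'o and Welzl~\cite{SW} introduced USOs as a common model for linear complementarity, linear programming and related problems. We write $U(n)$ for the number of $n$-dimensional USOs. Matou\v{s}ek~\cite{Mat} showed that $U(n)=2^{\Theta(2^n\log n)}$. Thus USOs are numerous, yet far too rare among all orientations to be found by trial and error.

\paragraph{Known Construction Methods.}
Borzechowski, Doolittle and Weber~\cite{BDW} developed \emph{generalized rewriting rules} from the technique with which Lagarias and Shor~\cite{LS} disproved Keller's conjecture. Their main theorem says that these rules are \emph{universal}. Starting in dimension one, every USO is obtained by repeatedly applying, to a fixed $2$-dimensional USO called the bow, a rule made of parts of USOs obtained before. The proof reads the rule off the target USO, so it does not say how to run through the valid rules. Efficient enumeration is posed in~\cite{BDW} as an important open problem.

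The closest earlier approach uses the \emph{phases} of Schurr~\cite{Sch}, which describe all ways to connect two given facets. Borzechowski and Weber~\cite{BW} compute phases in time $O(n3^n)$. Running through all pairs of facets therefore enumerates the USOs in amortized time $O(n3^n)$ each, and we know of no better published bound. In small dimensions, Mathew, \"Osterg{\aa}rd and Popa~\cite{MOP} classified the cube tilings that correspond to $5$-dimensional USOs. Kisielewicz~\cite{Kis} classified the more general cube tiling codes in dimension $4$.

\paragraph{Results.}
We show that universality can be achieved without repetitions and at optimal amortized cost (Theorem~\ref{thm:main}). Our algorithm is deterministic, and every rule that it forms is valid. It generates each $n$-dimensional USO exactly once in total time $O(U(n))$, using $O(n2^n)$ words of memory. The numbers of edges in which consecutive USOs differ add up to at most $(1+O(4^{-n}))U(n)$, while any listing needs at least $U(n)-1$. Here we use a word RAM with $\Theta(n)$-bit words. As is usual in combinatorial generation, the current object is held in an explicit table that is updated in place. Printing it is not included in the time.

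The algorithm applies rewriting rules only rarely. It reaches almost every USO from the previous one by reversing a single \emph{flippable} edge. The obstacle is that a USO need not have any flippable edge, since the counterexamples to Keller's conjecture~\cite{LS,Mac} yield USOs without one. We prove that such behavior is extremely rare (Theorem~\ref{thm:flip}). For fixed $\varepsilon\in(0,1)$ and large $n$, the fraction of USOs with fewer than $2^{(1-\varepsilon)n}$ flippable edges is at most $2^{-2^{(1-\varepsilon)n}}$.

\paragraph{Discussion.}
The constant time bound is amortized. In the worst case we bound the delay between two outputs by $O(n4^n)$, which is polynomial in the size of one USO. One step of the analysis uses compactness, so we obtain no explicit constants and make no claim about practical performance. The algorithm itself does not depend on these constants.

\paragraph{Remarks.}
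Several of our tools have earlier sources. Kisielewicz~\cite{Kis} also replaces twin tiles by a wildcard and expands it afterwards. Conditioning on a random sample to remove correlations is the pinning technique of Montanari~\cite{Mon} and of Raghavendra and Tan~\cite{RT}. We use the phase swaps of~\cite{BDW} in the way van den Berg~\cite{vdB} exchanges two configurations on a cluster of disagreement. Resampling two facets independently is inspired by reflection positivity~\cite{FILS}.

\paragraph{Paper Structure.}
Section~\ref{sec:back} collects the background. Section~\ref{sec:wild} describes the construction. Section~\ref{sec:flip} shows that almost all USOs have many flippable edges, and Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:open} lists open questions.

\section{Background}\label{sec:back}

\subsection{Orientations and Tilings}

The cube $Q_n$ has vertex set $\{0,1\}^n$, and $v\oplus i$ is the neighbor of $v$ in dimension $i$. For an orientation $K$, let $K(v)_i=1$ if the $i$-edge at $v$ points upwards, and $K(v)_i=0$ otherwise. By~\cite{SW}, in the notation of~\cite{BDW}, $K$ is a USO if and only if
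\begin{equation}\label{eq:sw}
\text{for all } v\ne w \text{ there is an } i \text{ with } v_i\ne w_i \text{ and } K(v)_i=K(w)_i .
\end{equation}
A special case is the \emph{square rule}: if two opposite edges of a $2$-face point in different directions, then the other two point in the same direction.

The \emph{string} of $v$ is $s=2v+K(v)\in\{0,1,2,3\}^n$, and its \emph{tile} is $\tau_K(v)=\prod_i\{s_i,s_i+1\}\subseteq\Z_4^n$. For a vertex set $Y$, let $\tau_K(Y)$ be the union of its tiles. Condition~\eqref{eq:sw} says that the tiles are disjoint, that is, that they partition $\Z_4^n$. This identifies USOs with $4\Z^n$-periodic tilings by integer translates of $[0,2]^n$~\cite{BDW}.

An edge $\{u,v\}$ is \emph{flippable} if $K(u)=K(v)$. This holds exactly when reversing the edge gives a USO again~\cite[Lemma 4.13]{Sch}. In the tiling, it means that the two cubes share a whole facet. Keller conjectured that every cube tiling has such a pair.

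\subsection{Phases}

Let $A,B$ be USOs of $Q_{n-1}$ and let $Y\subseteq\{0,1\}^{n-1}$. The orientation $\join(A,B,Y)$ of $Q_n$ has lower $n$-facet $A$ and upper $n$-facet $B$, and its $n$-edge at $u$ points upwards if and only if $u\in Y$.

Connect $u$ and $v$ whenever $\tau_A(u)$ meets $\tau_B(v)$. The components of this undirected graph are the \emph{phases} of $(A,B)$. The \emph{$j$-phases} of a USO are the phases of its two $j$-facets. The next lemma restates Schurr's description of phases~\cite{Sch} in terms of tiles.

\begin{lemma}\label{lem:phase}
Let $A,B$ be USOs of $Q_{n-1}$.
\begin{enumerate}
\item[(i)] The following are equivalent: $\join(A,B,Y)$ is a USO; $Y$ is a union of phases; $\tau_A(Y)=\tau_B(Y)$.
\item[(ii)] If $\tau_A(Y)=\tau_B(Y')$, then $Y=Y'$.
\item[(iii)] The set $\{u\}$ is a phase if and only if $A(u)=B(u)$.
\item[(iv)] A phase of size $s$ contains a vertex $u$ for which $A(u)$ and $B(u)$ differ in at most $\log_2 s$ coordinates.
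\end{enumerate}
\end{lemma}
\begin{proof}
The vertices $(u,0)$ and $(v,1)$ violate~\eqref{eq:sw} exactly when $\tau_A(u)$ meets $\tau_B(v)$ and just one of $u,v$ lies in $Y$. Since both families of tiles partition $\Z_4^{n-1}$, this gives (i), and hence (iii). Part (ii) holds because $\tau_A(u)$ always meets $\tau_B(u)$.

If $A(u)_i\ne B(u)_i$, then $\tau_A(u)$ meets $\tau_B(u\oplus i)$, so $u\oplus i$ lies in the phase of $u$. For (iv) it remains to find, in any set of $s\geq1$ cube vertices, a vertex with at most $\log_2s$ neighbors in the set. For $s>1$, split the set along a coordinate on which it is not constant and apply induction to the smaller part.
\end{proof}

Taking $Y=\emptyset$ shows that $U(n)\ge U(n-1)^2$, and so $U(n)\geq 2^{2^{n-1}}$.

\subsection{Rewriting Rules}\label{sec:rules}

A generalized rewriting rule~\cite{BDW} consists of sets $S^{(c)}_\ell$ of strings of a common length, one for each digit $c$ and each label $\ell$. It is \emph{valid} if, for $c\in\{0,1\}$ and all labels $\ell,\ell'$, the sets $S^{(c)}_\ell$ and $S^{(c+2)}_{\ell'}$ are disjoint and together form a USO. To apply it to a labelled USO, we replace the first digit $c$ of each string with label $\ell$ by all strings of $S^{(c)}_\ell$.

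The \emph{bow} consists of the strings $01,20$ with label $2$ and $03,22$ with label $1$. It does not use the sets with $c\in\{1,3\}$, which we fix in any valid way. Given $(A,B,Y)$, let $S^{(0)}_2$ and $S^{(2)}_2$ be the strings of $A$ at the vertices inside and outside $Y$, respectively. Define $S^{(0)}_1$ and $S^{(2)}_1$ in the same way from $B$. This rule turns the bow into $\join(A,B,Y)$, and by Lemma~\ref{lem:phase} it is valid exactly when $Y$ is a union of phases. These are the rules in the universality theorem of~\cite{BDW}.

\subsection{Entropy}

Logarithms are binary. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. We use three standard facts. Two independent copies of a variable $Z$ agree with probability at least $2^{-H(Z)}$. The $\ell_1$-distance between the law of $(Z,Z')$ and the product of its marginals is at most $\sqrt{2I(Z;Z')}$ (Pinsker's inequality). For $\alpha\le1/2$, a Hamming ball of radius $\alpha n$ in at most $n$ dimensions has at most $2^{h(\alpha)n}$ points.

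\begin{lemma}\label{lem:chain}
If $a_1,a_2,\dots$ are functions of $A$ and $b_1,b_2,\dots$ are functions of $B$, then
\[\sum_m I(a_m;b_m\mid W,a_{<m},b_{<m})\le I(A;B\mid W).\]
\end{lemma}
\begin{proof}
The chain rule gives $I(A;B\mid W)\ge I(a_1;b_1\mid W)+I(A;B\mid W,a_1,b_1)$. Now iterate.
\end{proof}

\section{Rewriting Rules with Wildcards}\label{sec:wild}

We partition the USOs into classes whose members differ only in flippable edges. We then use rewriting rules to build one representative of each class. Throughout, $n\ge2$.

\begin{definition}
A set $M$ of edges of $Q_n$ is \emph{scattered} if no $2$-face contains two of its edges. Fix such a set, and let $K$ be a USO of a face of $Q_n$. The \emph{wildcards} of $K$ are the edges of $M$ in this face that are flippable in $K$. We call $K$ \emph{reduced} if all its wildcards point downwards.
\end{definition}

A scattered set is a matching. Whether an edge is flippable depends only on the other edges at its endpoints. Flipping a wildcard therefore leaves the set of wildcards unchanged, which gives the following.

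\begin{observation}\label{obs:class}
Every USO $K$ arises from a unique reduced USO $\red(K)$ by flipping a unique set of wildcards. Flipping any set of wildcards gives a USO.
\end{observation}

A wildcard of a facet need not stay flippable in the join, and the phases of two facets depend on the directions of their wildcards. It turns out that a single choice of these directions is enough.

\begin{definition}
Let $f$ be a face spanned by the dimensions $1,\dots,d$, and let $A,B$ be reduced USOs of its lower and upper $d$-facets. Obtain $\tilde A$ and $\tilde B$ by giving each wildcard of $A$ or $B$ the direction of the corresponding edge in the other facet. (That edge is not in $M$, so it is not changed.) A set $Y$ is \emph{admissible} for $(A,B)$ if it is a union of phases of $(\tilde A,\tilde B)$ and contains no phase $\{u\}$ whose $d$-edge lies in $M$.
\end{definition}

\begin{lemma}\label{lem:bij}
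The map $(A,B,Y)\mapsto\red(\join(\tilde A,\tilde B,Y))$ is a bijection from the triples with $A,B$ reduced and $Y$ admissible to the reduced USOs of $f$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:phase}, the join is a USO, and its wildcards in dimension $d$ already point downwards. Each of its other wildcards is a wildcard of the facet containing it. So from the image we recover $Y$ as the set of upward $d$-edges, and $A,B$ by reducing the two facets. The map is thus injective.

Now let $K=\join(A',B',Y)$ be a reduced USO, and put $A=\red(A')$ and $B=\red(B')$. Suppose that $A'$ and $\tilde A$ differ on an edge $e$. Then $e$ is a wildcard of $A'$. The corresponding edge of the other facet has the same direction in $B$ and $B'$, and in $K$ the edge $e$ points the other way. By the square rule, the $d$-edges at the two ends of $e$ point in the same direction. Hence $e$ is a wildcard of $K$. The same holds for the edges on which $B'$ and $\tilde B$ differ.

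It follows that $\join(\tilde A,\tilde B,Y)$ arises from $K$ by flipping wildcards. It is therefore a USO that has the same wildcards as $K$ and reduces to $K$. Since $K$ is reduced, $Y$ is admissible.
\end{proof}

\begin{corollary}\label{cor:gen}
Given $M$, the reduced USOs of $Q_n$ can be listed without repetition, with worst-case delay $O(n4^n)$ and $O(n2^n)$ words of memory.
\end{corollary}
\begin{proof}
Faces of dimension one are trivial. For a face of dimension $d>1$, run recursively through all $A$, and for each $A$ through all $B$. Compute the phases of $(\tilde A,\tilde B)$ by a graph search that compares pairs of tiles, and run through the admissible sets with a binary counter. No pair is wasted, because $\emptyset$ is admissible. Lemma~\ref{lem:bij} shows correctness.

Producing the next output takes at most three recursive requests: one to advance $B$ and, if that fails, one to advance $A$ and one to restart $B$. So the delay satisfies $D(d)\le3D(d-1)+O(d4^d)$. The memory satisfies $S(d)\le2S(d-1)+O(2^d)$. Both bounds follow.
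\end{proof}

\section{Flippable Edges in Almost All USOs}\label{sec:flip}

The construction is fast if the classes of Observation~\ref{obs:class} are large. We therefore need the following theorem.

\begin{theorem}\label{thm:flip}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, at most $2^{-2^{(1-\varepsilon)n}}U(n)$ USOs of $Q_n$ have fewer than $2^{(1-\varepsilon)n}$ flippable edges.
\end{theorem}

We treat USOs with many phases and USOs with few phases separately.

\begin{lemma}\label{lem:many}
For every $\beta\in(0,1)$ there is an $\alpha\in(0,\beta)$ such that the following holds for large $n$, with $P=2^{(1-\alpha)n}$ and $Q=2^{(1-\beta)n}$. At most $2^{-Q}U(n)$ USOs of $Q_n$ have at least $P$ phases and fewer than $Q$ flippable edges in dimension $n$.
\end{lemma}

\begin{lemma}\label{lem:few}
Let $\alpha\in(0,1)$ and $P=2^{(1-\alpha)n}$. For large $n$, at most $2^{-P}U(n)$ USOs of $Q_n$ have at most $P$ phases in every dimension.
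\end{lemma}

Theorem~\ref{thm:flip} follows from these lemmas. Take $\beta=\varepsilon/2$ and the $\alpha$ of Lemma~\ref{lem:many}, which by symmetry applies to each dimension. The fraction of USOs with fewer than $Q$ flippable edges is then at most $n2^{-Q}+2^{-P}$, and this is below $2^{-2^{(1-\varepsilon)n}}$ for large $n$.

\subsection{USOs with Many Phases}

If there are many phases, then the two facets nearly agree at many vertices. We use phase swaps to pass from near agreement to exact agreement.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Choose $\alpha\in(0,1/2)$ with $\alpha+h(\alpha)<(\beta-\alpha)/2$. Suppose that the bound fails. Let $K=\join(A,B,Y)$ be uniform among the USOs in question, so that $H(K)>\log U(n)-Q$. Put $X=\tau_A(Y)$.

By Lemma~\ref{lem:phase}, USOs correspond bijectively to the triples $(X,A,B)$ in which $X$ is both a union of tiles of $A$ and a union of tiles of $B$. Draw $X$, and then draw $A$ and $B$ independently from their conditional laws. This gives a random USO of entropy $H(K)+I(A;B\mid X)$. As this is at most $\log U(n)$, we get $I(A;B\mid X)\le Q$.

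Apply Lemma~\ref{lem:chain} to the values of $A$ and $B$ at $\lceil P/4\rceil$ independent uniform vertices. Some term has expectation at most $4Q/P$. Fixing the earlier vertices suitably, we obtain a set $R$ with $|R|<P/4$ such that, for a uniform vertex $u$,
\begin{equation}\label{eq:pin}
\E_u\, I(A(u);B(u)\mid W)\le 4Q/P,\qquad\text{where } W=\bigl(X,(A(v),B(v))_{v\in R}\bigr).
\end{equation}

Fix $u$ and condition on a value of $W$. Let $\pi$ be the law of $(A(u),B(u))$, let $\mu,\mu'$ be its marginals, and let $\xi=\|\pi-\mu\otimes\mu'\|_1$. If $a$ and $b$ have Hamming distance at most $\alpha n$, let $\nu(a,b)$ be the probability that $A(u)=a$, $B(u)=b$, and the phase of $u$ avoids $R$. Otherwise let $\nu(a,b)=0$.

We claim that $\nu(a,b)=\nu(b,a)$. Exchange the tiles of $A$ and $B$ on the phase of $u$. The exchanged tiles have the same union, so both facets remain USOs. The graph defining the phases, the set $X$ and the flippable $n$-edges do not change. If the phase avoids $R$, then $W$ does not change either. This involution proves the claim.

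Thus $\nu(a,b)\le\min\{\pi(a,b),\pi(b,a)\}$. With $c(a)=\mu(a)\mu'(a)$ we also have
\[\min\{\mu(a)\mu'(b),\,\mu(b)\mu'(a)\}\le\sqrt{c(a)c(b)}\le\tfrac12\bigl(c(a)+c(b)\bigr).\]
Summing over the pairs at distance at most $\alpha n$ gives
\begin{equation}\label{eq:near}
\sum_{a,b}\nu(a,b)\le 2^{h(\alpha)n}\sum_a c(a)+2\xi\le2^{h(\alpha)n}\Bigl(\sum_a\pi(a,a)+3\xi\Bigr).
\end{equation}

We now average over $u$ and $W$. Fewer than $P/2$ phases have more than $2^{\alpha n}$ vertices, so at least $P/4$ phases have at most $2^{\alpha n}$ vertices and avoid $R$. By Lemma~\ref{lem:phase}(iv), the left side of~\eqref{eq:near} averages to at least $(P/4)/2^{n-1}$. As $K$ has fewer than $Q$ flippable $n$-edges, $\sum_a\pi(a,a)$ averages to at most $Q/2^{n-1}$. By~\eqref{eq:pin}, Pinsker's inequality and concavity, $\xi$ averages to at most $3\sqrt{Q/P}$. Hence
\[2^{-\alpha n-1}\le2^{h(\alpha)n}\bigl(2^{1-\beta n}+9\cdot2^{-(\beta-\alpha)n/2}\bigr).\]
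By the choice of $\alpha$, this is false for large $n$.
\end{proof}

\subsection{Random USOs with Independent Facets}

A counterexample to Lemma~\ref{lem:few} would give a random USO whose opposite facets are nearly independent in every dimension. The next lemma shows that such a USO has little randomness at each vertex.

\begin{lemma}\label{lem:finite}
For every $\delta>0$ there is an integer $t\ge2$ with the following property. Let $K$ be a random USO of $Q_t$ whose two $j$-facets have mutual information at most $1/t$ for every $j$. Then for every vertex $u$ there are dimensions $i\ne k$ with $\Pr[K(u)_i\ne K(u)_k]<\delta$.
\end{lemma}

We derive this from an infinite version. Consider the cube whose dimensions are the rationals and whose vertices are the finite subsets of $\Rat$. For $i\notin S$, let the bit $x_i(S)$ be the direction of the $i$-edge at $S$. We abbreviate $x_i(\emptyset)$, $x_i(\{j\})$ and $x_i(\{j,k\})$ to $x_i$, $x_i(j)$ and $x_i(jk)$.

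\begin{lemma}\label{lem:infinite}
Suppose that a random orientation of this cube satisfies the following conditions.
\begin{enumerate}
\item[(a)] Every finite face is a USO.
\item[(b)] The law is invariant under increasing bijections of $\Rat$.
\item[(c)] For every $j$, the lower and upper $j$-facets are independent.
\end{enumerate}
Then almost surely all the bits $x_i$ are equal.
\end{lemma}
\begin{proof}
We use (a) through two implications, valid for distinct $i,j,k$:
\begin{gather}
x_j(i)\ne x_j\ \Longrightarrow\ x_i(j)=x_i,\label{eq:two}\\
x_i(j)\ne x_i,\quad x_k(i)\ne x_k,\quad x_j(k)\ne x_j\ \Longrightarrow\ x_j(ik)=x_j.\label{eq:three}
\end{gather}
The first is the square rule. Under the assumptions of the second, it gives $x_i(k)=x_i$ and $x_k(j)=x_k$. So the vertices $\{j\}$ and $\{i,k\}$ disagree on their $i$-edges and on their $k$-edges. By~\eqref{eq:sw} they agree on their $j$-edges.

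We also use de Finetti's theorem in the form of Ryll-Nardzewski~\cite[Theorem 1.1]{Kal}, applied to pairs $(Z,\zeta_j)$. Suppose that, for each $r$, the law of $(Z,\zeta_{j_1},\dots,\zeta_{j_r})$ is the same for all $j_1<\dots<j_r$ in an open interval of $\Rat$. Then the $\zeta_j$ have a limiting empirical distribution. Given this distribution and $Z$, they are independent samples from it. From here on we ignore null events.

By (b), the bits $x_j(S)$ with $j>\max S$ are thus independent coin tosses with a random bias $\theta(S)$. Those with $j<\min S$ are independent coin tosses with a random bias $\varphi(S)$. Let $D=\Rat\cap(0,1)$ and fix a dimension $z>1$. Let $\G$ be the $\sigma$-field generated by the edges of the face at $\emptyset$ spanned by $D$, together with all $\theta(S)$ for $S\subset D$. We record three facts.
\begin{enumerate}
\item[(F1)] For finite $T$, the families $(x_j(S))_{j>\max T}$ with $S\subseteq T$ are mutually independent. In particular, so are all the $\theta(S)$.
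\item[(F2)] Given $\G$, the bits $x_z(S)$ with $S\subset D$ are independent, with biases $\theta(S)$.
\item[(F3)] Given $\G$ and $\varphi(z)$, the bits $x_i(z)$ with $i\in D$ are independent, with bias $\varphi(z)$.
\end{enumerate}
For (F1), apply (c) to the elements of $T$ in turn. For (F2), take a finite $T\subset D$ and apply de Finetti's theorem to $\zeta_j=(x_j(S))_{S\subseteq T}$ for $j>1$, with $Z$ generating $\G$. By (F1), the empirical distribution is a product. For (F3), note that $\G$ is determined by the lower $z$-facet, while the $x_i(z)$ and $\varphi(z)$ are determined by the upper one.

Let $\mathcal A$ be the event $0<\theta(\emptyset)<1$. We assume $\Pr[\mathcal A]>0$ and derive a contradiction.

\paragraph{Case 1.} \emph{Almost surely, $\theta(k)$ and $\varphi(k)$ lie strictly between $0$ and $1$.}

Work on $\mathcal A$, and fix $i\in D$ and a sequence of distinct $k\in D$ above $i$. By (F1), we have $x_k(i)\ne x_k$ for a positive proportion of these $k$. The $\theta(k)$ are independent and identically distributed in $(0,1)$. By the law of large numbers, for some $\eta>0$ infinitely many of these $k$ also satisfy $\eta\le\theta(k)\le1-\eta$. Choose a bit $c_i$ such that infinitely many of them further satisfy $\Pr[x_z(ik)\ne c_i\mid\G]\ge1/2$. All these choices can be made $\G$-measurable.

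By (F2), some such $k$ has $x_z(k)\ne c_i$ and $x_z(ik)\ne c_i$. So by~\eqref{eq:three}, $x_z=c_i$ implies $x_i(z)=x_i$. For some bit $c$, the $\G$-measurable set $J=\{i\in D:c_i=c\}$ is infinite. On $\mathcal A$ we have $\Pr[x_z=c\mid\G]>0$. Hence, with positive probability, $x_i(z)=x_i$ for all $i\in J$. This contradicts (F3), as $0<\varphi(z)<1$.

\paragraph{Case 2.} \emph{With positive probability, $\theta(k)$ or $\varphi(k)$ lies in $\{0,1\}$.}

Reversing the order of $\Rat$ preserves the hypotheses and exchanges $\theta$ with $\varphi$. We may therefore assume that the case applies to $\theta(k)$. Sums of bits below are modulo $2$. We claim, for all bits $\gamma$ and $c$:
\begin{equation}\label{eq:prop}
\text{if some $k$ has $(x_k,\theta(k))=(\gamma,c)$, then every $j$ with $x_j=c+1$ has $\varphi(j)=\gamma$.}
\end{equation}
By (b) it suffices to treat $j=z$. By de Finetti's theorem for the pairs $(x_k,\theta(k))$, if the value $(\gamma,c)$ occurs at all, it occurs on an infinite set of $k\in D$. This set is $\G$-measurable, and its elements have $x_z(k)=c$. If $x_z\ne c$, then~\eqref{eq:two} gives $x_k(z)=\gamma$ for all of them, and (F3) forces $\varphi(z)=\gamma$. This proves~\eqref{eq:prop}. By symmetry it also holds with $\theta$ and $\varphi$ exchanged.

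By (F1), some $k$ has $(x_k,\theta(k))=(\gamma,c)$ for some bits $\gamma,c$. On $\mathcal A$, both bits occur among the $x_j$. Alternating the two versions of~\eqref{eq:prop} gives in turn, for all $j$,
\begin{align*}
x_j=c+1&\Rightarrow\varphi(j)=\gamma, & x_j=\gamma+1&\Rightarrow\theta(j)=c+1,\\
x_j=c&\Rightarrow\varphi(j)=\gamma+1, & x_j=\gamma&\Rightarrow\theta(j)=c.
\end{align*}
So on $\mathcal A$ there is a bit $\kappa$ with $\theta(j)=x_j+\kappa$ and $\varphi(j)=x_j+\kappa+1$ for all $j$. In particular, $\theta(j)$ takes each of the values $0$ and $1$ with positive probability.

Stay on $\mathcal A$ and let $i<k<j$ with $x_i=x_j\ne x_k$. If $\kappa=0$, then
\[x_i(j)=x_j+1\neq x_i,\qquad x_k(i)=x_i\neq x_k,\qquad x_j(k)=x_k\neq x_j.\]
If $\kappa=1$, then
\[x_k(j)=x_j\neq x_k,\qquad x_i(k)=x_k\neq x_i,\qquad x_j(i)=x_i+1\neq x_j.\]
In both cases~\eqref{eq:three}, with $i$ and $k$ exchanged in the second, yields $x_j(ik)=x_i$. By (F1), the bits $x_j(ik)$ still have frequency $\theta(ik)$ along those $j>k$ with $x_j=x_i$. We conclude that on $\mathcal A$,
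\begin{equation}\label{eq:final}
\theta(ik)=\theta(i)+\kappa\quad\text{whenever } i<k \text{ and } \theta(i)\ne\theta(k).
\end{equation}

For $i<k<i'<k'$, consider the event that $(\theta(i),\theta(k),\theta(i'),\theta(k'))=(0,1,1,0)$ and $\{\theta(ik),\theta(i'k')\}\ne\{0,1\}$. It has positive probability, since the six variables are independent and the last two have the same law. Among infinitely many disjoint quadruples, it therefore occurs almost surely. This contradicts~\eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Suppose that for some $\delta$ there is a counterexample for every $t$. Translating the argument of $K$ modulo $2$ preserves~\eqref{eq:sw}, so we may assume that the offending vertex is $0$. Each set of $s$ dimensions, taken in increasing order, spans a face at $0$. The law of this face is a point in a compact simplex that depends only on $s$.

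Fix $m$. By Ramsey's theorem, a counterexample with large enough $t\ge m$ has $m$ dimensions such that, for each $s\le m$, all their $s$-subsets give laws within distance $1/m$ of each other. Let $m\to\infty$ along a subsequence on which these laws converge for every $s$, and call the limits $\lambda_s$. The restriction of $\lambda_s$ to any $s'$-dimensional face at $0$ is $\lambda_{s'}$. By continuity of mutual information, opposite facets are independent under $\lambda_s$.

Kolmogorov's extension theorem now gives a random orientation that satisfies (a), (b) and (c), and has $\Pr[x_i\ne x_k]\ge\delta$ for $i\ne k$. This contradicts Lemma~\ref{lem:infinite}.
\end{proof}

\subsection{USOs with Few Phases}

We show that a large family of USOs with few phases would let us construct more than $U(n)$ USOs.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Choose $\delta\in(0,1/2)$ with $\delta+h(\delta)<\alpha/2$. Take $t$ from Lemma~\ref{lem:finite}, and let $b=t2^{t-1}$ be the number of edges of $Q_t$. Suppose that the bound fails for arbitrarily large $n$. Let $K$ be uniform among the USOs in question, and let $A_j,B_j$ be its $j$-facets.

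Given $A_j$ and $B_j$, there are at most $2^P$ choices for $K$. Hence $H(A_j,B_j)\ge\log U(n)-2P$. Each facet has entropy at most $\log U(n-1)\le\frac12\log U(n)$. Therefore
\begin{equation}\label{eq:indep}
I(A_j;B_j)\le2P\qquad\text{and}\qquad H(A_j)\ge\tfrac12\log U(n)-2P.
\end{equation}

\paragraph{Step 1: Independence in small faces.}
Let $\Phi_1,\Phi_2,\dots$ be uniform $t$-dimensional faces, independent of each other and of $K$. In this step, all entropies are conditioned on the faces. Let $K_m$ be the restriction of $K$ to $\Phi_m$, and let $W_r=(K_1,\dots,K_r)$. The value $g(r)=H(K_m\mid W_r)$ is the same for all $m>r$. It is non-increasing in $r$ and lies in $[0,b]$. So one of the numbers $r=\lceil P\rceil n^{2\ell}$ with $0\le\ell<\lceil\log n\rceil$ satisfies
\[g(r)-g(n^2r)\le b/\log n.\]
Fix this $r$ and put $W=W_r$. As $W$ consists of $rb$ bits, \eqref{eq:indep} gives $I(A_j;B_j\mid W)\le2P+rb$.

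For $r<m\le n^2r$, let $a^j_m$ and $b^j_m$ be the parts of $K_m$ that lie in $A_j$ and $B_j$. Let $V^j_m=(a^j_\ell,b^j_\ell)_{r<\ell<m}$, which is a function of $W_{m-1}$. For each fixed sequence of faces, the chain rule gives
\[I(a^j_m;b^j_m\mid W)\le I(a^j_m;b^j_m\mid W,V^j_m)+I(K_m;W_{m-1}\mid W).\]
The left side vanishes unless $j$ is one of the $t$ dimensions of $\Phi_m$. Over the random faces, the last term averages to $g(r)-g(m-1)\le b/\log n$. Sum over $j$, average over $m$ and the faces, and apply Lemma~\ref{lem:chain} for each $j$. The averaged left side does not depend on $m$, so
\begin{equation}\label{eq:local}
\sum_j I(a^j_{r+1};b^j_{r+1}\mid W)\le\frac{n(2P+rb)}{(n^2-1)r}+\frac{tb}{\log n}=o(1).
\end{equation}
Fix $\Phi_1,\dots,\Phi_r$ so that this bound still holds. Then $W$ is a function of $K$ with $H(W)\le Pn^{O(\log n)}$.

\paragraph{Step 2: Little entropy at most vertices.}
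Draw a value $w$ of $W$ and, independently, a uniform vertex $u$ and a uniform sequence of $t$ distinct dimensions. The face that these span at $u$ is uniform. Call two dimensions $i,k$ \emph{close} if $\Pr[K(u)_i\ne K(u)_k\mid W=w]<\delta$. By~\eqref{eq:local} and Markov's inequality, with probability $1-o(1)$ the conditional law of $K$ on the face satisfies the hypothesis of Lemma~\ref{lem:finite}. Two of the $t$ dimensions are then close.

Call $(w,u)$ \emph{good} if there is a set of fewer than $t$ dimensions such that all but at most $\delta n$ dimensions are close to one of its members. If $(w,u)$ is not good, then drawing the dimensions one at a time shows that no two of them are close with probability at least $\delta^t$. Hence $(w,u)$ is good with probability $1-o(1)$.

For a good pair, we describe $K(u)$ by its bits in the small set, its bits in the at most $\delta n$ exceptional dimensions, and the difference of each other bit from a close one in the set. This shows that, for large $n$,
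\[H(K(u)\mid W=w)\le t+\delta n+h(\delta)n\le\alpha n/2.\]

\paragraph{Step 3: Too many USOs.}
Draw $W$, and then draw two independent copies $A,A'$ from the conditional law of $A_n$. Let $C=\{u:A(u)=A'(u)\}$. By Step 2, the expected number of vertices of the lower $n$-facet that form a good pair with $W$ is at least $2^{n-2}$. Each of them lies in $C$ with conditional probability at least $2^{-\alpha n/2}$. So $\E|C|\ge2^{(1-\alpha/2)n-2}$.

Let $Y$ be a uniform subset of $C$. By Lemma~\ref{lem:phase}, $\join(A,A',Y)$ is a USO. Its entropy is $H(A,A')+\E|C|$. With~\eqref{eq:indep} we get
\[\log U(n)\ge2H(A_n)-2H(W)+\E|C|\ge\log U(n)-2^{(1-\alpha)n}n^{O(\log n)}+2^{(1-\alpha/2)n-2}.\]
This is false for large $n$.
\end{proof}

\section{Universality in Constant Amortized Time}\label{sec:main}

We work on a word RAM with $\Theta(n)$-bit words. The current USO is stored as a table of its $2^n$ strings, and the algorithm gives a signal whenever the table holds the next output.

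\begin{theorem}[Efficient Universality]\label{thm:main}
There is a deterministic algorithm that, given $n\ge2$, generates every $n$-dimensional USO exactly once. It starts from the $1$-dimensional USOs. It obtains further USOs only by flipping flippable edges, and by applying to the bow valid generalized rewriting rules made of parts of USOs already obtained. In the model above:
\begin{enumerate}
\item[(i)] The total running time is $O(U(n))$.
\item[(ii)] The numbers of edges in which consecutive outputs differ add up to at most $(1+O(4^{-n}))U(n)$.
\item[(iii)] The memory is $O(n2^n)$ words. After preprocessing in time $2^{O(n)}$, the worst-case delay is $O(n4^n)$.
\end{enumerate}
\end{theorem}

The table also displays the rule that produces the current USO from the bow: the last digit of a string tells which of the four sets contains its prefix. An edge flip just edits two strings of this rule. So the algorithm runs through the valid rules of Section~\ref{sec:rules}, each exactly once and in constant amortized time. In this sense Theorem~\ref{thm:main} contains the universality theorem of~\cite{BDW}.

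Theorem~\ref{thm:flip} does not say where the flippable edges lie. We therefore need a scattered set that meets almost every permuted copy of every large edge set.

\begin{lemma}\label{lem:M}
In time $2^{O(n)}$ and with $O(n2^n)$ words of memory, one can deterministically compute a scattered set $M$ with the following property. For every set $F$ of at least $2^{3n/4}$ edges, a uniform permutation $\sigma$ of the dimensions satisfies
\[\Pr\bigl[\,|\sigma F\cap M|<|F|/(18n)\,\bigr]\le n^{O(1)}16^{-n}.\]
\end{lemma}
\begin{proof}
Each edge shares a $2$-face with exactly $3n-3$ others. Mark each edge independently with probability $1/(3n)$. Let $M$ consist of the marked edges that share no $2$-face with another marked edge. Then $M$ is scattered, and it contains each edge with the same probability $\rho\ge1/(9n)$. Put $y_e=\mathbf 1[e\in M]-\rho$. This variable depends on at most $3n$ marks. Call $e$ and $e'$ \emph{near} if $y_e$ and $y_{e'}$ depend on a common mark. Each edge is near at most $9n^2$ edges.

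The permutations act on the $16$-tuples of edges. Write a tuple as a $16\times n$ matrix over $\{0,1,*\}$. Its orbit is determined by the number of columns of each kind, so there are $n^{O(1)}$ orbits. For each orbit $\omega$ define
\[Z_\omega=\sum_{(e_1,\dots,e_{16})\in\omega}y_{e_1}\cdots y_{e_{16}},\qquad\text{and let}\qquad\Psi=\sum_\omega Z_\omega^2.\]
Expanding $\Psi$ gives at most one product for each $32$-tuple of edges. Such a product has expectation zero unless every entry is near another entry. In that case the entries form at most $16$ connected groups under nearness. Hence $\E\Psi\le n^{O(1)}2^{16n}$.

We fix the marks one by one without increasing the conditional expectation of $\Psi$~\cite{AS}. Each conditional expectation is a sum of $2^{O(n)}$ terms that depend on $O(n)$ marks each. It can be evaluated exactly in time $2^{O(n)}$ with $n^{O(1)}$ extra space. We thus find a set $M$ with $\Psi\le n^{O(1)}2^{16n}$.

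For this $M$ and any $F$, the Cauchy--Schwarz inequality gives
\[\E_\sigma\bigl(|\sigma F\cap M|-\rho|F|\bigr)^{16}=\sum_\omega\frac{|F^{16}\cap\omega|}{|\omega|}Z_\omega\le\sum_\omega|Z_\omega|\le n^{O(1)}2^{8n}.\]
Since $(\rho|F|/2)^{16}\ge n^{-O(1)}2^{12n}$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $M$ by Lemma~\ref{lem:M}, and list the reduced USOs by Corollary~\ref{cor:gen}. This uses only wildcard flips and the valid rules of Section~\ref{sec:rules}. Write each reduced USO into the table. Then run through all subsets of its wildcards in the binary reflected Gray code, which takes one flip and constant time per step~\cite{BER}. By Observation~\ref{obs:class}, every USO appears exactly once. Part (iii) follows from Corollary~\ref{cor:gen} and Lemma~\ref{lem:M}.

Let $T$ be the number of reduced USOs, and let $w(K)$ be the number of wildcards of $K$. The class of $K$ has $2^{w(K)}$ members. So $T/U(n)=\E\,2^{-w(K)}$ for a uniform USO $K$. Let $F$ be the set of flippable edges of $K$, and let $\sigma$ be an independent uniform permutation of the dimensions. Then $\sigma K$ is uniform as well, and $w(\sigma K)=|\sigma F\cap M|$. Theorem~\ref{thm:flip} with $\varepsilon=1/4$ and Lemma~\ref{lem:M} give, for large $n$,
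\[\frac{T}{U(n)}\le2^{-2^{3n/4}}+n^{O(1)}16^{-n}+2^{-2^{3n/4}/(18n)}\le n^{O(1)}16^{-n}.\]
The total time is therefore $2^{O(n)}+O(n4^nT)+O(U(n))=O(U(n))$, which is (i). Fewer than $T$ steps change more than one edge, and each of them changes at most $n2^{n-1}$ edges. This gives (ii).
\end{proof}

\section{Open Questions}\label{sec:open}

\paragraph{Explicit Bounds.}
How large must $t$ be in Lemma~\ref{lem:finite}? A quantitative proof would make all our constants explicit. It is also natural to ask whether almost all USOs have $\Omega(2^n)$ flippable edges.

\paragraph{Gray Codes.}
Almost every step of our listing flips one edge, but we have no control over the remaining steps. Is there a listing in which every step flips a single phase, and can it be generated in constant amortized time?

\paragraph{Sampling.}
Our construction reaches every USO exactly once, but it does not count the USOs that extend a given partial choice. Can a uniformly random USO be generated in time $2^{O(n)}$?

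\end{document}
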